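# $L^p$-regression at the edge of the fast zone: exact risks under nearly $1/f$ noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a periodic function observed continuously in fractional Gaussian noise of known level $\xi\to0$. The Long-Range-Dependence parameter $\alpha$ is known and satisfies $\alpha\log(1/\xi)\to\beta\in\mathbb R$. This is the window around $1/f$ noise, where the degree of ill-posedness is $-1/2$. We find the exact asymptotic minimax $L^p$-risk over Besov balls $\mathcal B^s_{\pi,r}$ with $1\le\pi<\infty$ and $s>1/\pi$, whenever $p/\log(1/\xi)$ has a limit in $[0,\infty]$. The elbow disappears from the rate and reappears in the constant, at $p$ of order $\log(1/\xi)$. For $\beta\ge0$ we locate it explicitly. Over balls with $s-1/\pi$ bounded away from zero, adaptation is free when $p=o(\log(1/\xi))$. For $p=\infty$ and $\beta\ge0$ it has a price, which we determine.

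**Key words and phrases:** Adaptation, Besov classes, degree of ill-posedness, elbow, exact minimax constant, $L^p$ loss, log-correlated noise, long range dependence, multiplicative chaos.

## 1 Introduction

Regression with Long-Range-Dependent (LRD) errors behaves like an inverse problem; see Wang (1996) and Johnstone (1999). Kulik and Raimondo (2009) studied wavelet thresholding under $L^p$ loss, with LRD parameter $0<\alpha\le1$, and found an elbow in the rate at $s=\frac\alpha2(\frac p\pi-1)$. They observed that the associated degree of ill-posedness $\nu=(\alpha-1)/2$ lies in $(-\frac12,0]$, a range they call the *fast zone*. Wishart (2013) and Kulik, Sapatinas and Wishart (2015) extended the analysis to deconvolution.

These papers keep $\nu>-\frac12$ fixed. The noise then grows geometrically with the resolution level, so that one level dominates the error. In the maxiset proofs this is the Temlyakov property. As $\alpha\to0$ the property fails, all levels contribute comparably, and the elbow escapes to $p=\infty$. We ask what becomes of the minimax risk, and of the elbow, at this edge of the fast zone.

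The answer is an exact asymptotic formula. Exact constants are known in white noise for sup-norm loss (Korostelev (1993), Donoho (1994), Tsybakov (1998)), for quadratic loss on Besov bodies (Donoho and Johnstone (1998)), and for analytic functions in $L^p$ (Guerre and Tsybakov (1998)). We have found no published counterpart in the present window. Our formula covers fixed $p$, growing $p$ and $p=\infty$, on both sides of $\nu=-\frac12$. Within the window the order of the risk does not depend on $(s,\pi)$, but the constant has a dense and a sparse phase. For $1/f$ noise of level $\xi$ and $1<s\pi\le2$, for example, the phases meet at $p\sim\pi\log(1/\xi)$.

Several ideas are borrowed. The estimator is related to the local selection rules of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997). The lower bound uses the truncated second moment method for multiplicative chaos (Kahane (1985), Berestycki (2017)). Hiding one spike in such noise is the analogue of hiding a path in a tree, as in Arias-Castro, Candès, Helgason and Zeitouni (2008). Playing a noise peak against a signal lying in a noise trough is familiar from support recovery (Genovese, Jin, Wasserman and Yao (2012)).

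Section 2 describes the model and the estimator. Section 3 gives the results and relates them to the fast zone. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Asymptotic model

Let $\mathcal I=\mathbb R/\mathbb Z$, with Fourier basis $(e_m)$, and let $|x|$ be the distance from $x$ to $0$. We observe

$$Y=f+\xi W,\qquad W=z_0+\sum_{m\ne0}\Big(\frac{|m|^{\alpha-1}}2\Big)^{1/2}z_me_m.\tag{2.1}$$

Here $z_0$ is standard normal, $z_1,z_2,\dots$ are complex normal with $\mathrm E|z_m|^2=1$, these variables are independent, and $z_{-m}=\bar z_m$. For $0<\alpha\le1$, $W$ is periodic fractional Gaussian noise. For $\alpha=0$ it is $1/f$ noise, whose covariance is logarithmic. Throughout, $\xi\to0$ and

$$J=\log(1/\xi),\qquad \alpha J\to\beta\in\mathbb R,\qquad p/J\to\lambda\in[0,\infty],\tag{2.2}$$

where $1\le p\le\infty$. Both $\alpha$ and $p$ may depend on $\xi$. The choice $\alpha=0$ with fixed $p$ is included.

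For $j\ge1$ let $S_j$ be the Fourier projection on $|m|\le e^j$. Put $S_0=0$ and

$$D_j=S_j-S_{j-1},\qquad Y_j=S_jY,\qquad W_j=S_jW.$$

The fields $D_jW$ are independent and stationary. We write $\sigma_j^2=\mathrm{Var}\,D_jW(x)$ and $V_j=\mathrm{Var}\,W_j(x)$. For $j=O(J)$,

$$V_j=Jv(j/J)+o(J),\qquad v(t)=\int_0^te^{\beta u}\,du.$$

### 2.2 Besov classes

Let $\mathcal B$ be a ball of fixed positive radius, centred at $0$, in the periodic Besov space $\mathcal B^s_{\pi,r}$. We assume $1\le\pi<\infty$, $1\le r\le\infty$ and $s>1/\pi$. The letter $\pi$ always denotes this index. The minimax risk is

$$R_p=\inf_{\hat f}\ \sup_{f\in\mathcal B}\ \mathrm E_f\|\hat f-f\|_p.$$

Set

$$t_0=\frac1s,\qquad t_1=\frac1{s-1/\pi},\qquad \chi(t)=\pi(st-1).$$

Up to level $t_0J$ the signal can exceed the noise everywhere. At level $tJ$, with $t_0\le t\le t_1$, it can do so only on a set of measure about $e^{-\chi(t)J}$. Note that $\chi(t_0)=0$ and $\chi(t_1)=t_1$.

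### 2.3 Non-linear estimation by successive clipping

Given levels $j_0\le j_1$ and widths $w_j\ge0$, start from $\hat f_{j_0}=Y_{j_0}$. For $j_0<j\le j_1$ let

$$\hat f_j(x)=\text{the point of }\big[Y_j(x)-\xi w_j,\ Y_j(x)+\xi w_j\big]\text{ nearest to }\hat f_{j-1}(x).\tag{2.3}$$

The estimator is $\hat f=\hat f_{j_1}$. Each step soft-thresholds the residual $Y_j-\hat f_{j-1}$ accumulated over all previous levels.

## 3 Regression at the edge of the fast zone

### 3.1 Moderate $p$

Fix $A>0$ and a sequence $d$ with $\sqrt{pJ}\le d=o(J)$. The choice $d=J^{3/4}$ serves for all fixed $p$. We tune (2.3) as follows.

- **Fine level and widths.** Take $j_1=\lfloor AJ\rfloor$ and $w_j=\sqrt{2jV_j}+J^{2/3}$.
- **Coarse level.** Put $T_i=\int\exp\{-(D_iY/\xi)^2\}\,dx$ and $\mu_i=(1+2\sigma_i^2)^{-1/2}$. Let $j_0$ be the largest $i\in(3d,j_1]$ with $\mu_i-T_i>2e^{-d}$, or $\lfloor3d\rfloor$ if there is none.

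Let $m_p$ be the $L^p$-norm of a standard normal variable.

**Theorem 3.1** *Assume (2.2) with $\lambda=0$. Then*

$$R_p\sim m_p\,\xi\sqrt{J\,v(1/s)}.$$

*The estimator just described attains this risk on every ball with $t_1\le A$.*

**Remark 3.1** The index $\pi$ plays no role here, so there is no elbow. For $1/f$ noise the risk is $m_p\xi\sqrt{\log(1/\xi)/s}$.

### 3.2 Large $p$

For $t,c\ge0$ define

$$H(t,c)=\sup\Big\{\int_0^ta\,dv:\ \ \frac12\int_0^ua^2\,dv\le\min(u,c)\ \text{ for all }u\le t\Big\},\tag{3.1}$$

the supremum being over measurable functions $a$. Informally, $JH(t,c)$ is the height that $W_{tJ}$ reaches on a set of measure $e^{-cJ}$. If $\beta\ge0$ and $c\le t$, then

$$H(t,c)=\sqrt{2c\,v(t)}.$$

Indeed, Cauchy–Schwarz gives the upper bound, and the constant $a=\sqrt{2c/v(t)}$ is admissible because $v$ is convex. For $\beta<0$ the constraints at intermediate $u$ matter, as in the random energy models of Bovier and Kurkova (2004).

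With the convention $e^{c/\infty}=1$, let

$$\Gamma=\max\Big\{\frac{H(t,c_1)+H(t,c_2-\chi(t))}{e^{c_1/\lambda}+e^{c_2/\lambda}}:\ t_0\le t\le t_1,\ \ 0\le c_1\le t,\ \ \chi(t)\le c_2\le t\Big\}.\tag{3.2}$$

We now tune (2.3) by $j_0=\lceil t_0J\rceil$, $j_1=\lfloor t_1J\rfloor$ and $w_j=Jw(j/J)$, where

$$w(t)=\max_{0\le c\le t}\big(H(t,c)-\Gamma e^{c/\lambda}\big)_+.\tag{3.3}$$

**Theorem 3.2** *Assume (2.2) with $0<\lambda\le\infty$. Then*

$$R_p\sim\Gamma\,\xi J,$$

*and the estimator tuned by (3.3) attains this risk.*

For $\beta\ge0$, the choice $t=t_0$ in (3.2) gives the *dense* value

$$\Gamma_0=\max_{0\le c\le1/s}\sqrt{2c\,v(1/s)}\;e^{-c/\lambda},$$

which does not depend on $\pi$. Put $\kappa=t_0v'(t_0)/v(t_0)$. Thus $\kappa=1$ for $\beta=0$, and $\kappa=(\beta/s)/(1-e^{-\beta/s})$ for $\beta>0$.

**Corollary 3.3 (the elbow)** *Let $\beta\ge0$ and $0<\lambda\le\infty$. Then $\Gamma=\Gamma_0$ if $\lambda\le\lambda^*$, and $\Gamma>\Gamma_0$ if $\lambda>\lambda^*$, where*

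$$\lambda^*=\begin{cases}\pi/\kappa,& 1<s\pi\le2\kappa,\\[4pt] \dfrac4{s(2+2\kappa-s\pi)},&2\kappa<s\pi<2+2\kappa,\\[8pt] \infty,& s\pi\ge2+2\kappa.\end{cases}$$

**Remark 3.2** For $\beta\ge0$, $\Gamma_0$ is also the constant for $\pi=\infty$. To see this, use $\mathcal B^{s+1/\pi}_{\pi,r}\subset\mathcal B^s_{\infty,r}\subset\mathcal B^s_{\pi,r}$ and let $\pi\to\infty$. So in the dense phase a spatially inhomogeneous ball costs exactly as much as a Hölder ball of the same $s$.

**Remark 3.3** Term-by-term thresholding can miss even the order $\xi J$. Apply hard thresholding at $\eta\xi2^{-j/2}\sqrt J$ to at most $\xi^{-A}$ Meyer wavelet coefficients, with $\eta$ large. Give $f$ one coefficient at half the threshold on each of the first $cJ$ dyadic levels, with contributions adding up at a common point. For small $c$ we have $f\in\mathcal B$. The estimate is zero with probability tending to one, while $\|f\|_\infty$ is of order $\xi J^{3/2}$.

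### 3.3 Adaptation in sup-norm

Fix $A>0$. Let $\hat\jmath$ be the smallest $j\in\{1,\dots,\lfloor AJ\rfloor\}$ such that

$$\|Y_i-Y_j\|_\infty\le\xi\Big(\sqrt{2i(V_i-V_j)}+J^{3/4}\Big)\quad\text{for all }j<i\le AJ.\tag{3.4}$$

This is the rule of Lepski (1990), with sharp thresholds.

**Theorem 3.4** *Let $p=\infty$ and $\beta\ge0$, and put $\Gamma_{\rm ad}=\sqrt{2t_1v(t_1)}$. Then $\Gamma_{\rm ad}>\Gamma$, and the following hold.*

*(a) Every estimator satisfies*

$$\mathrm E_0\|\hat f\|_\infty+\sup_{f\in\mathcal B}\mathrm E_f\|\hat f-f\|_\infty\ge(1-o(1))\,\Gamma_{\rm ad}\,\xi J.$$

*(b) On every ball with $t_1\le A$, the estimator $Y_{\hat\jmath}$ has maximal risk at most $(1+o(1))\Gamma_{\rm ad}\,\xi J$.*

**Remark 3.4** Both constants tend to zero as $s\to\infty$. An estimator attaining either of them for all large $s$ therefore has risk $o(\xi J)$ at $f=0$. By (a), its constant is then at least $\Gamma_{\rm ad}$ on every ball. In this sense $\Gamma_{\rm ad}$ is the exact adaptive constant. It depends only on $s-1/\pi$ and $\beta$, so adaptation removes the dense phase.

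### 3.4 Connection with the fast zone

Whitening (2.1) gives an inverse problem with $\nu=(\alpha-1)/2$. Our results thus describe the passage through $\nu=-\frac12$ on the scale $1/J$.

The elbow of Kulik and Raimondo (2009) is recovered on leaving the window. Let $\beta\to\infty$ with $\beta\lambda=\ell$ fixed, so that $\ell$ is the limit of $\alpha p$. The ratio in (3.2) is at most $2\sqrt{2tv(t)}\,e^{-\chi(t)/\lambda}$. At $c_1=c_2=\chi(t)$ it equals $\frac12\sqrt{2\chi(t)v(t)}\,e^{-\chi(t)/\lambda}$. Hence

$$\beta^{-1}\log\Gamma\to\max_{t_0\le t\le t_1}\{t/2-\chi(t)/\ell\}.$$

The maximum is at $t_0$ exactly when $s\ge\ell/(2\pi)$, which is their condition to leading order as $\alpha\to0$. On the other hand $\beta\lambda^*\to s\pi$. So the sparse phase affects the constant at half the value of $p$ at which it affects the exponent.

We have treated only the periodic continuous model, with $\alpha$ and $\xi$ known. We do not settle the sampled model, or adaptation for $0<\lambda<\infty$.

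## 4 Appendix: proofs

All levels are $O(J)$. Constants $C$ and terms $o(\cdot)$ are uniform in the level, the position and $f\in\mathcal B$. A *$j$-cell* is one of $\lfloor e^j\rfloor$ equal arcs partitioning $\mathcal I$. An event is *overwhelming* if it fails with probability at most $\exp(-J^{1/3}/C)$. Intersections of polynomially many (in $J$) such events are again overwhelming.

We use five classical inequalities. For the first two see Ledoux and Talagrand (1991).

- *Concentration.* Let $Z$ be a centred Gaussian vector in a normed space, and let $\sigma^2$ be the largest variance of a norm-one functional of $Z$. If $\Phi$ is 1-Lipschitz, each tail of $\Phi(Z)-\mathrm E\Phi(Z)$ beyond $y$ has probability at most $e^{-y^2/2\sigma^2}$.
- *Sudakov–Fernique.* For centred Gaussian vectors, larger variances of all increments give a larger expected maximum.
- *Anderson (1955).* For centred Gaussian $Z$ and fixed $g$, $\Pr(\|Z-g\|\le y)\le\Pr(\|Z\|\le y)$.
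- *Nelson (1973).* For standard normals with correlation $\rho$, $\mathrm E|N_1N_2|^p\le m_{p(1+|\rho|)}^{2p}$.
- *Rosenthal (1970).* For independent $X_k\ge0$, $\mathrm E(\sum X_k)^\pi\le C\{(\sum\mathrm EX_k)^\pi+\sum\mathrm EX_k^\pi\}$.

### 4.1 Covariance bounds and large deviation estimates

We have $\sigma_j^2\asymp1$, and $\sigma_j^2=e^{\beta j/J}+o(1)$ as $j\to\infty$. Let $K_j$ be the covariance function of $D_jW$. Abel summation and Taylor's formula give

$$|K_j(x)|\le C\min(1,e^{-j}/|x|),\qquad |K_j(x)-\sigma_j^2|\le Ce^{2j}|x|^2.\tag{4.1}$$

The derivative of $D_jW$ has standard deviation at most $Ce^j$. Hence, for $j<i$, the expected supremum of $|W_i-W_j|$ over an $i$-cell is at most $C\sqrt J$. Concentration and a union bound give the following. For any fixed family of $e^n$ $i$-cells, with overwhelming probability

$$|W_i-W_j|\le\sqrt{2n(V_i-V_j)}+J^{2/3}\quad\text{on their union.}\tag{4.2}$$

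Likewise $\mathrm E\|W_i\|_\infty^2=O(J^2)$.

Suppose that $a$ satisfies the constraints in (3.1) up to an additive $\epsilon$. Set $a$ to zero on the initial interval where $\frac12\int a^2dv$ first reaches $\epsilon$. This makes $a$ admissible, and changes $\int a\,dv$ by at most $\sqrt{2\epsilon v(t)}$. So

$$\int_0^ta\,dv\le H(t,c)+\sqrt{2\epsilon v(t)}.\tag{4.3}$$

Together with Cauchy–Schwarz in the variable $t$, this shows that $H$ is continuous.

**Lemma 4.1** *Let $t=j/J\in[t_0,t_1]$ and $0\le\chi\le t$. Let $\mathcal A$ be a fixed family of at most $e^{j-\chi J+o(J)}$ $j$-cells. With overwhelming probability, $\mathcal A$ splits into $O(J)$ classes such that each class has, for some $c\in[\chi,t]$,*

$$\text{measure at most }e^{-cJ+o(J)},\qquad |W_j|\le JH(t,c-\chi)+o(J)\ \text{ on the class}.$$

*Proof.* Cut $\{1,\dots,j\}$ into consecutive blocks $b$ of length $\lceil\sqrt J\rceil$, the last possibly shorter. Put $X_b=\sum_{l\in b}D_lW$ and $\sigma_b^2=\sum_{l\in b}\sigma_l^2$. For a block endpoint $i$, let

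$$\mathcal E_i(x)=\frac12\sum_{b\subset[1,i]}X_b(x)^2/\sigma_b^2.$$

Then $\sqrt{2\mathcal E_i(x)}$ is the norm of a standard normal vector of dimension $O(\sqrt J)$. Its coordinates have derivatives with standard deviation at most $Ce^i$. By concentration, for every $i$-cell $I$ and $k\ge0$,

$$\Pr\Big(\sup_I\sqrt{2\mathcal E_i}\ge\sqrt{2k}+CJ^{1/4}\Big)\le e^{-k}.\tag{4.4}$$

So with overwhelming probability two things hold. First, by a union bound, $\mathcal E_i\le i+o(J)$ everywhere, for all endpoints $i$. Second, by Markov's inequality, for each integer $0\le k\le J^2$ at most $e^{-k+\sqrt J}\,\#\mathcal A$ cells of $\mathcal A$ satisfy the event in (4.4) with $i=j$.

Classify the cells by the largest such $k$, taking $k=0$ if there is none. A non-empty class has $k\le j-\chi J+o(J)$ and measure at most $e^{-\chi J-k+o(J)}$. On it, $\mathcal E_j\le k+o(J)$.

For $x$ in the class, let $a$ equal $X_b(x)/\sigma_b^2$ on the interval corresponding to $b/J$. This interval has $dv$-measure $(1+o(1))\sigma_b^2/J$. Hence

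$$\int_0^ta\,dv=W_j(x)/J+o(1),\qquad \frac12\int_0^ua^2dv\le\min(u,k/J)+o(1).$$

Apply (4.3) to $\pm a$ and take $c=\min(\chi+k/J,\,t)$. ∎

### 4.2 Besov estimates and the error of clipping

Every $f\in\mathcal B$ is a sum of trigonometric polynomials $u_i$ of degree at most $e^i$ with $\|u_i\|_\pi\le Ce^{-is}$. The norms of the Dirichlet kernel give $\|S_jg\|_\pi\le Cj\|g\|_\pi$ and $\|S_jg\|_\infty\le Ce^{j/\pi}\|g\|_\pi$. Hence

$$\|D_jf\|_\pi\le Cje^{-js},\qquad\|f-S_jf\|_\infty\le Ce^{-j/t_1}.\tag{4.5}$$

If $g$ is a trigonometric polynomial of degree at most $e^j$, then

$$\|g\|_{\mathcal B^s_{\pi,r}}\le Ce^{js}\|g\|_\pi,\qquad\sum_{j\text{-cells }I}\ \sup_I|g|^\pi\le Ce^j\|g\|_\pi^\pi.\tag{4.6}$$

The second bound follows from $\sup_I|g|\le|I|^{-1}\int_I|g|+\int_I|g'|$ and Bernstein's inequality.

Let $j_1\ge\lfloor t_1J\rfloor$. Define $\tau(x)$ as the largest $i\in(j_0,j_1]$ with $|D_if(x)|>\xi/J$, or $j_0$ if there is none.

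**Lemma 4.2** *With $w_{j_0}$ read as $0$, the estimator (2.3) satisfies, at every point,*

$$\xi^{-1}|\hat f-f|\le C+\max\Big\{w_\tau+|W_\tau|,\ \max_{\tau<i\le j_1}\big(|W_i|-w_i\big)\Big\}.$$

*Proof.* By (4.5) and the definition of $\tau$, we have $|f-S_if|\le C\xi$ at $x$ for $\tau\le i\le j_1$. So $|\hat f_\tau-f|\le\xi(C+w_\tau+|W_\tau|)$. Projecting a number $y$ on an interval leaves it within $\max\{|y-f|,\ \mathrm{dist}(f,\text{interval})\}$ of $f$. At step $i>\tau$, the distance from $f$ to the interval is at most $\xi(C+|W_i|-w_i)_+$. The claim follows by induction. ∎

Each estimator in Section 3 is within $C\xi J$ of $Y_i$, where $i$ is its finest level. The complement of an overwhelming event therefore contributes $o(\xi)$ to its risk, and will be ignored.

### 4.3 Proof of Theorem 3.1

*Upper bound.* Put $g_i=D_if/\xi$. Then $\mathrm ET_i=\mu_i\int e^{-\mu_i^2g_i^2}$, so that

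$$\mu_i-\mathrm ET_i\asymp\int\min(g_i^2,1).$$

The statistic $T_i$ is a 1-Lipschitz function of $D_iW\in L^2$, whose covariance operator has norm at most $Ce^{-i}$. So with overwhelming probability $|T_i-\mathrm ET_i|\le e^{-d}$ for all $i>3d$. By (4.2) we may also assume $\|W_i\|_\infty\le w_i$ for all $i$.

By (4.5), $\int\min(g_i^2,1)\le CJe^{-2d}$ when $i\ge t_0(J+2d)$. Thus $j_0\le t_0J+o(J)$. For $i>j_0$ we have $\int\min(g_i^2,1)\le Ce^{-d}$, so $\{\tau>j_0\}$ has measure at most $CJ^3e^{-d}$. Lemma 4.2 gives

$$\xi^{-1}\|\hat f-f\|_p\le C+\|W_{j_0-1}\|_p+\max_i\|D_iW\|_p+CJ\,(CJ^3e^{-d})^{1/p}.$$

The last term is at most $CJ\exp(-\frac12\sqrt{J/p})=o(\sqrt{pJ})$. Taking moments of order $\max(p,\log J)$ shows that the third term has mean $O(\sqrt{p+\log J})$.

The event $\{j_0=j\}$ depends only on levels $i\ge j$, so it is independent of $W_{j-1}$. Also $\mathrm E\|W_{j-1}\|_p\le m_p\sqrt{V_j}$. Since $m_p\asymp\sqrt p$, the upper bound follows.

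*Lower bound.* Let $j_\circ=\lfloor t_0J-J^{3/4}\rfloor$ and let $\widetilde W$ be an independent copy of $W$. Take the prior $f=\xi J\widetilde W_{j_\circ}$. By (4.6), $f\in\mathcal B$ with probability tending to one.

Given $Y$, the centred posterior is the law of $\xi J(1+J^2)^{-1/2}W_{j_\circ}$. By Anderson's inequality it suffices to show that $\|W_{j_\circ}\|_p^p/\mathrm E\|W_{j_\circ}\|_p^p\to1$ in probability.

By (4.1), the correlation of $W_{j_\circ}$ at distance $|x|$ satisfies $|\rho(x)|\le C\log(e/|x|)/J$. Stirling's formula gives $\frac d{dq}\log m_q\le C/q$ for $q\ge1$. By Nelson's inequality, the second moment of the ratio is therefore at most

$$\int e^{Cp|\rho(x)|}dx\le\int(e/|x|)^{Cp/J}dx\to1.$$

The ratio has mean one, which completes the proof. ∎

### 4.4 Upper bound in Theorem 3.2

For $t\in[t_0,t_1]$, definitions (3.2) and (3.3) give

$$H(t,c)-w(t)\le\Gamma e^{c/\lambda}\qquad(0\le c\le t),\tag{4.7}$$

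$$w(t)+H(t,c-\chi(t))\le\Gamma e^{c/\lambda}\qquad(\chi(t)\le c\le t).\tag{4.8}$$

If $w(t)>0$, (4.8) is the definition of $\Gamma$. If $w(t)=0$, it follows from (4.7) because $H$ is non-decreasing in $c$.

Let $\mathcal A_j$ be the family of $j$-cells meeting $\{\tau=j\}$. For $j>j_0$, (4.5) and (4.6) give

$$\#\mathcal A_j\le C(J/\xi)^\pi e^j\|D_jf\|_\pi^\pi\le e^{j-\chi(j/J)J+o(J)}.$$

The final bound also holds for $j=j_0$, since $\chi(j_0/J)=o(1)$.

Apply Lemma 4.1 to $\mathcal A_j$. By (4.8), the restriction of $w_j+|W_j|$ to each class has $L^p$-norm at most $\Gamma J+o(J)$. Apply the lemma again to the family of all $j$-cells, with $\chi=0$. By (4.7), the same bound holds for $(|W_j|-w_j)_+$ on each class.

By Lemma 4.2, $\xi^{-1}|\hat f-f|-C$ is bounded by the maximum of $O(J^2)$ such restrictions. Since $(CJ^2)^{1/p}\to1$, the risk is at most $(\Gamma+o(1))\xi J$. ∎

### 4.5 Lower bound in Theorem 3.2

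Fix $t\in[t_0,t_1)$, $0<c_1\le t$ and $\chi(t)<\chi'<c_2\le t$. Put $c_1'=c_1$ and $c_2'=c_2-\chi'$. For small $\epsilon>0$, choose step functions $a_1\ge0\ge a_2$ on $[0,t]$ which vanish on $[0,\epsilon]$ and satisfy

$$\frac12\int_0^ua_l^2\,dv\le\min(u,c_l')-\epsilon/2\qquad(u\ge\epsilon,\ l=1,2).\tag{4.9}$$

Write $h_l=\int_0^ta_l\,dv$. By the truncation used for (4.3), followed by approximation in $L^2(dv)$, we can make $|h_l|$ arbitrarily close to $H(t,c_l')$ by taking $\epsilon$ small. By continuity it suffices to prove $R_p\ge(\gamma-o(1))\xi J$, where

$$\gamma=\frac{h_1-h_2}{e^{c_1/\lambda}+e^{c_2/\lambda}}.$$

**The prior.** Let $j=\lfloor tJ\rfloor$ and $a_{l,i}=a_l(i/J)$. Let $x_k$ be the left endpoints of the $j$-cells. Take independent Bernoulli variables $\eta_k$ of mean $e^{-\chi'J}$, independent of $W$ and $\widetilde W$. With $j_\circ$ as in Section 4.3, put

$$f=\xi J\widetilde W_{j_\circ}+\xi\sum_{j_\circ<i\le j}(a_{1,i}-a_{2,i})\,F_i,\qquad F_i=\sum_k\eta_kK_i(\cdot-x_k).$$

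For $j_\circ<i\le j$, (4.1) gives

$$e^{-\chi'J}\sum_k|K_i(x-x_k)|\le CJe^{j-i-\chi'J}.$$

This tends to zero, because $\chi'>\chi(t)=s\pi(t-t_0)\ge t-t_0$. Rosenthal's inequality then yields

$$\mathrm E\big(\xi e^{is}\|F_i\|_\pi\big)^\pi\le CJ\xi^\pi e^{i(s\pi-1)}e^{j-\chi'J}\le CJe^{-(\chi'-\chi(t))J}.$$

By (4.6), $f\in\mathcal B$ with probability tending to one.

**Two changes of measure.** Let $\Pr$ be the joint law of signal and noise. For $x$ in the $k$-th cell, write $\bar x=x_k$ and $\eta(x)=\eta_k$. Define

$$U_{l,i}(x)=\sum_{n\le i}a_{l,n}D_nW(\bar x),\qquad q_{l,i}=\mathrm{Var}\,U_{l,i}(x),$$

$$L_1(x)=e^{U_{1,j}(x)-q_{1,j}/2},\qquad L_2(x)=e^{\chi'J}\eta(x)\,e^{U_{2,j}(x)-q_{2,j}/2}.$$

Each $L_l(x)$ is a probability density with respect to $\Pr$. Call the resulting law $Q_l^x$. By the Cameron–Martin formula, it shifts $W$ by $\sum_{i\le j}a_{l,i}K_i(\cdot-\bar x)$. For $l=2$ it also sets $\eta(x)=1$. For $x,y$ in different cells, let $Q^{x,y}_{l,l'}$ be the law that makes both changes.

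The key fact is that the labels are invisible in the data:

> $(*)$ The law of $Y$ under $Q_l^x$, or under $Q_{l,l'}^{x,y}$, depends on the labels $l,l'$ only up to $o(1)$ in total variation.

To see this, change the label at $x$ from 1 to 2. On each level $j_\circ<i\le j$, the noise decreases by $\xi(a_{1,i}-a_{2,i})K_i(\cdot-\bar x)$. The signal increases by the same amount, unless $\eta(x)$ was already 1, which has probability $e^{-\chi'J}$. On levels $i\le j_\circ$, the data are a shifted copy of $\xi\sqrt{1+J^2}\,W_{j_\circ}$, independent of the other levels. There the change in the shift has Cameron–Martin norm $O(J^{-1/2})$. Levels above $j$ are unaffected. This proves $(*)$.

Let $G_l(x)$ be the event that

$$\max_{i\le j}|U_{l,i}(x)-q_{l,i}|\le J^{2/3}\quad\text{and}\quad\Big|W_j(x)-\sum_{i\le j}a_{l,i}\sigma_i^2\Big|\le J^{2/3}.$$

Under $Q_l^x$, the variables inside the absolute values are Gaussian with mean $O(1)$, by (4.1), and variance $O(J)$. So $Q_l^x(G_l(x))\to1$. On $G_l(x)$, using (4.9),

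$$W_j(x)=h_lJ+o(J),\qquad L_l(x)\le e^{(c_l-\epsilon/2)J+o(J)}.\tag{4.10}$$

**Lemma 4.3** *Uniformly over all measurable partitions $\mathcal I=B_1\cup B_2$ depending on $Y$,*

$$M:=\sum_{l=1}^2\int_{B_l}L_l(x)\,\mathbb 1_{G_l(x)}\,dx\to1\quad\text{in }L^2(\Pr).$$

*Proof.* By $(*)$,

$$\mathrm EM=\int\big\{Q_1^x(x\in B_1)+Q_2^x(x\in B_2)\big\}\,dx-o(1)\to1.$$

Write $\mathrm EM^2$ as an integral over pairs $(x,y)$, and distinguish three cases.

*Distant pairs:* $|x-y|\ge e^{-\epsilon J/2}$. The $a_{l,i}$ vanish for $i\le\epsilon J$, so (4.1) gives $\mathrm{Cov}(U_{l,j}(x),U_{l',j}(y))=o(1)$. Hence $L_l(x)L_{l'}(y)$ is $1+o(1)$ times the density of $Q^{x,y}_{l,l'}$. Dropping the indicators, the integrand is at most

$$(1+o(1))\sum_{l,l'}Q^{x,y}_{l,l'}(x\in B_l,\ y\in B_{l'}).$$

The four events are determined by $Y$ and form a partition. By $(*)$, the sum is $1+o(1)$.

*Close pairs in different cells.* Let $u$ be the integer with $e^{-u-1}<|\bar x-\bar y|\le e^{-u}$, so that $\epsilon J/2-2\le u\le j$. On $G_l(x)$, the factor $e^{U_{l,u}(x)-q_{l,u}/2}$ of $L_l(x)$ is at most $e^{q_{l,u}/2+J^{2/3}}$. The remaining factor, multiplied by $L_{l'}(y)$, has expectation

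$$\exp\sum_{u<i\le j}a_{l,i}a_{l',i}K_i(\bar x-\bar y)=O(1).$$

By (4.9) and the vanishing of $a_l$ on $[0,\epsilon]$, we have $q_{l,u}/2\le u-\epsilon J/2+o(J)$. The pairs with a given $u$ have measure $O(e^{-u})$. So this case contributes at most $e^{-\epsilon J/2+o(J)}$.

*Pairs in the same cell.* These have measure $O(e^{-j})$. Since $\mathrm EL_{l'}(y)=1$ and $c_l\le t$, (4.10) shows that they also contribute at most $e^{-\epsilon J/2+o(J)}$.

Thus $\mathrm EM^2\le1+o(1)$, and the lemma follows. ∎

**Conclusion.** Let $\hat f$ be any estimator and put $\widehat W=(Y_j-\hat f)/\xi$. Since $f=S_jf$ under the prior,

$$\hat f-f=\xi(W_j-\widehat W).$$

Choose $\theta$ with $h_1-\theta=\gamma e^{c_1/\lambda}$, so that also $\theta-h_2=\gamma e^{c_2/\lambda}$. Take $B_1=\{\widehat W\le\theta J\}$ and let $B_2$ be its complement.

With probability tending to one, one of the two integrals in $M$ exceeds $1/3$. For that $l$, (4.10) shows that $\{x\in B_l:G_l(x)\text{ holds}\}$ has measure at least $e^{-c_lJ}$. On this set, $|W_j-\widehat W|\ge\gamma e^{c_l/\lambda}J-o(J)$. Therefore

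$$\|\hat f-f\|_p\ge(\gamma-o(1))\,\xi J$$

with probability tending to one, uniformly in $\hat f$. As $\Pr(f\in\mathcal B)\to1$, the lower bound follows. ∎

### 4.6 Proof of Corollary 3.3

Put $c=(c_1+c_2)/2$. By concavity of the square root and convexity of the exponential, the ratio in (3.2) is at most

$$\Psi(t,c)=\sqrt{v(t)\,(2c-\chi(t))}\;e^{-c/\lambda}.$$

The function $\log v$ is concave and $\chi$ is affine. So $\log\Psi$ is concave on the convex set $\{t_0\le t\le t_1,\ \chi(t)/2<c\le t\}$.

Let $c_0=\min(\lambda/2,t_0)$. At $(t_0,c_0)$ we have $\Psi=\Gamma_0$ and

$$\partial_t\log\Psi=\frac{s\kappa}2-\frac{s\pi}{4c_0},\qquad\partial_c\log\Psi=\frac1{2c_0}-\frac1\lambda\ge0.$$

The second derivative listed vanishes unless $c_0=t_0$. In that case the constraint $c\le t$ is active. Hence $(t_0,c_0)$ maximises $\Psi$ if the sum of the two derivatives is non-positive, and then $\Gamma=\Gamma_0$.

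If the sum is positive, take $t=t_0+\delta$ and $c_1=c_2=c_0+\delta$. The ratio in (3.2) equals $\Psi(t,c_1)(1+O(\delta^2))$, which exceeds $\Gamma_0$ for small $\delta>0$.

The sum equals $\frac s2(\kappa-\pi/\lambda)$ for $\lambda\le2/s$, and $\frac s4(2+2\kappa-s\pi)-1/\lambda$ for $\lambda\ge2/s$. It is continuous and increasing in $\lambda$, and is non-positive exactly when $\lambda\le\lambda^*$. ∎

### 4.7 Proof of Theorem 3.4

For $\lambda=\infty$ and $\beta\ge0$,

$$\Gamma=\max_{t_0\le t\le t_1}\sqrt{v(t)/2}\,\big(\sqrt t+\sqrt{t-\chi(t)}\big).$$

The expression is below $\Gamma_{\rm ad}$ at every $t$, so $\Gamma<\Gamma_{\rm ad}$.

*(a)* Use the notation of Section 4.5, with $c_1=t<t_1$. Put

$$f_x=\xi\sum_{i\le j}a_{1,i}K_i(\cdot-\bar x).$$

By (4.1), $\|K_i\|_\pi\le CJe^{-i/\pi}$. By (4.6), the Besov norm of $f_x$ is then at most $CJ\xi e^{tJ/t_1}\to0$, so $f_x\in\mathcal B$.

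Under $f=0$, the likelihood ratio of the uniform mixture of the $f_x$ is $\int L_1(x)\,dx$. It has mean one and dominates the variable $M$ of Lemma 4.3 with $B_1=\mathcal I$. It therefore tends to 1 in $L^1$. So the mixture and the null law are at total variation distance $o(1)$.

Let $b=f_x(\bar x)=(h_1+o(1))\xi J$. Then $\|\hat f-f_x\|_\infty\ge b-\min(\|\hat f\|_\infty,b)$. Averaging over $x$ gives

$$\sup_{f\in\mathcal B}\mathrm E_f\|\hat f-f\|_\infty\ge b-\mathrm E_0\|\hat f\|_\infty-o(b).$$

Finally, $h_1$ can be taken arbitrarily close to $H(t_1,t_1)=\Gamma_{\rm ad}$.

*(b)* Put $i=\lfloor t_1J\rfloor$. By (4.2) and (4.5), $\hat\jmath\le i$ with overwhelming probability, and the claim holds on $\{\hat\jmath=i\}$.

Fix $j<i$, and put $g=(S_if-S_jf)/\xi$ and $\Delta=V_i-V_j$. For integers $0\le h\le\min(\|g\|_\infty,J^2)$, let $e^{n(h)}$ be the number of $j$-cells on which $|g|$ reaches $h$. Then $0\le n(h)\le j$.

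From these cells we can select at least $e^{n(h)}/6$ points, at mutual distances at least $e^{-j}$, where $g$ has a common sign and $|g|\ge h$. By (4.1), the increments of $W_i-W_j$ between these points have variance at least $2\Delta-C$. The expected maximum of $N$ independent standard normals is at least $\sqrt{2\log N}-C$. So Sudakov–Fernique and concentration give, with overwhelming probability,

$$\|g+W_i-W_j\|_\infty\ge h+\sqrt{2\Delta\,n(h)}-2J^{2/3}$$

for all these $j$ and $h$. On $\{\hat\jmath=j\}$, (3.4) then forces

$$h\le\sqrt{2\Delta}\,\big(\sqrt i-\sqrt{n(h)}\big)+o(J).$$

In particular $\|g\|_\infty=O(J)$ on that event.

Now apply (4.2) to $W_j$ on each of the same families of cells. On $\{\hat\jmath=j\}$ we obtain

$$\begin{aligned}\xi^{-1}\|Y_j-f\|_\infty&\le\max_h\Big\{h+\sqrt{2V_j\,n(h)}\Big\}+o(J)\\&\le\max_{0\le n\le i}\Big\{\sqrt{2\Delta}\,(\sqrt i-\sqrt n)+\sqrt{2V_j}\,\sqrt n\Big\}+o(J).\end{aligned}$$

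Since $\Delta+V_j=V_i$ and $(\sqrt i-\sqrt n)^2+n\le i$, Cauchy–Schwarz bounds the last maximum by $\sqrt{2iV_i}=(\Gamma_{\rm ad}+o(1))J$. ∎
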